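# The sharp sparsity range of greedy approximation from random dictionaries

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the largest sparsity at which a greedy algorithm can satisfy a Lebesgue-type inequality, for all targets at once, on a random dictionary. The dictionary consists of $N$ vectors in $\mathbb R^n$ with independent, identically distributed subgaussian coordinates, where $N/n\to\infty$ and $\ln N=o(n)$. The critical sparsity is $n/(2e\ln(N/n))$ for every such distribution. A fixed factor below it, a modification of Orthogonal Matching Pursuit matches the best $m$-term error, up to a constant, in $O(m)$ steps. A fixed factor above it, no algorithm that chooses atoms by maximizing a score can do so. The score may be any Borel function of the target, the atoms already chosen and the candidate atoms. For Gaussian dictionaries the same threshold governs exact recovery, so the Donoho–Tanner strong threshold of $\ell_1$ minimization is also the limit of greedy selection.

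**Keywords:** Greedy algorithms, orthogonal matching pursuit, random dictionaries, Lebesgue inequalities, null space property, phase transition.

**AMS classification:** 41A25 (41A46, 60B20, 94A12)

## 1 Introduction

Let $\Phi=\{\phi_1,\dots,\phi_N\}\subset\mathbb R^n$ be a dictionary. We call its elements atoms and identify $\Phi$ with the matrix that has them as columns. Let $\Sigma_m$ be the set of linear combinations of at most $m$ atoms, and let $\sigma_m(f)$ be the Euclidean distance from $f$ to $\Sigma_m$.

Given a target $f$, a greedy algorithm produces index sets $\emptyset=S_0\subset S_1\subset\cdots$. We write $f_t$ for the component of $f$ orthogonal to all $\phi_j$ with $j\in S_t$. The basic example is Orthogonal Matching Pursuit (OMP), which enlarges $S_t$ by an index maximizing $|\langle f_t,\phi_j\rangle|$. A Lebesgue-type inequality is an estimate

$$\|f_{t(m)}\|\le C\sigma_m(f)\qquad\text{for all } f\in\mathbb R^n. \tag{1.1}$$

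By a *random dictionary* we mean $\Phi=n^{-1/2}[\eta_{i,j}]$, where the $\eta_{i,j}$ are independent copies of a fixed subgaussian variable $\eta$ with mean zero and variance one. Bechler and Wojtaszczyk [2], building on [7], proved (1.1) for OMP on such dictionaries, with $t(m)$ of order $m\log m$ and $m\le c\sqrt{n/\log N}$. They pointed to the range of $m$ as the main limitation of their theorem. Zhang's theorem [22] later gave $t(m)=O(m)$ for $m\le cn/\ln(N/n)$, with a small constant $c$. See [6, 13, 20] for other proofs and refinements.

Our subject is where this range ends. For Gaussian dictionaries with $n/N\to0$, Bah and Tanner [1, Corollary 6], following [4], obtained recovery of all $m$-sparse vectors under conditions of the form $n\ge\Gamma m\ln(N/n)$. Their values are $\Gamma=96$ for iterative hard thresholding, $279$ for subspace pursuit, $332$ for OMP and $424$ for CoSaMP. Sharper restricted isometry conditions reduce such numbers, but they remain sufficient conditions only. For $\ell_1$ minimization, Donoho and Tanner [8] obtained $\Gamma=2e+o(1)$.

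The homotopy method [9] solves the $\ell_1$ problem by adding and removing atoms, but we know of no $O(m)$ bound on its steps in this range. Negative results on uniform recovery, such as [17], treat particular greedy algorithms. The algorithmic barriers in [5, 11] concern one signal chosen independently of the matrix.

We show that $2e$ is the exact constant for greedy algorithms as a class, for every subgaussian $\eta$. In all probabilistic statements $n\to\infty$, $N/n\to\infty$ and $\ln N=o(n)$. Put

$$L=\ln(N/n),\qquad \kappa=\frac n{2L},\qquad k=\lfloor\mu\kappa\rfloor, \tag{1.2}$$

where $\mu>0$ is fixed. The following statements hold with probability at least $1-e^{-cn}$.

- If $\mu<1/e$, a modification of OMP, which we call soft OMP, satisfies (1.1) with $t(m)=O(m)$ for all $m\le k$. It selects one atom per step.
- If $\mu>1/e$, any given greedy rule, in the sense of Definition 2 below, violates every such inequality at $m=k$. This remains true if each step searches through all sets of $qk$ atoms, and if the final $O(k)$ terms may be taken from $n(N/n)^\beta$ selected atoms. Here $q,\beta>0$ depend only on $\mu$.

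The first statement rests on a deterministic theorem, in which a null space property and an upper bound, both of order $k$, replace the restricted isometry property of order $Ck$.

The value $1/e$ has a short explanation. Let

$$h(\lambda)=\lambda-1-\ln\lambda,$$

and let $\lambda\in(0,1)$ solve $h(\lambda)=\mu$. Some sums of $k$ atoms have squared length as small as about $\lambda k$. On average, a summand then has correlation $\sqrt{\lambda/k}$ with the direction of the sum. Many unrelated atoms reach correlation $\kappa^{-1/2}$ by chance. So the summands are hidden when $\lambda<\mu$, which is equivalent to $\mu>1/e$.

## 2 Dictionaries

For $v\in\mathbb R^N$ and an index set $T$, the vector $v_T$ agrees with $v$ on $T$ and vanishes elsewhere. We use a variant of the robust null space property of [10, Section 4.3].

**Definition 1.** Let $1\le k\le N$ and $\alpha,\gamma,B>0$. A dictionary has $\mathrm{NSP}(k,\alpha,\gamma,B)$ if, for all $v\in\mathbb R^N$ and all $T$ with $\#T\le k$,

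$$\alpha\|v_T\|_1+\gamma\|v_T\|\le\|\Phi v\|+\alpha\|v_{T^c}\|_1, \tag{2.1}$$

$$\|\Phi v_T\|\le B\|v_T\|. \tag{2.2}$$

For an index set $S$ put

$$W(S,\alpha)=\{u\in\mathbb R^n:\ \|u\|\le1,\ |\langle u,\phi_j\rangle|\le\alpha\text{ for }j\in S\}.$$

By the minimax theorem,

$$\max_{u\in W(S,\alpha)}\langle u,y\rangle=\min_{\operatorname{supp}z\subset S}\big(\|y-\Phi z\|+\alpha\|z\|_1\big). \tag{2.3}$$

We turn to random dictionaries. An event has *overwhelming probability* if its probability is at least $1-e^{-cn}$ for large $n$. The constant $c>0$ may depend on the law of $\eta$ and on the fixed parameters.

Our assumptions give $\kappa\to\infty$ and $\kappa=o(n)$. Let $Q=\lfloor n(N/n)^\beta\rfloor$ with $0\le\beta\le1$. The estimates $(M/l)^l\le\binom Ml\le(eM/l)^l$ give, uniformly for $l=O(\kappa)$,

$$\binom Nl=\exp\Big[\frac n2\Big(\frac l\kappa+o(1)\Big)\Big],\qquad
\binom Ql\le\exp\Big[\frac n2\Big(\frac{\beta l}\kappa+o(1)\Big)\Big]. \tag{2.4}$$

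**Proposition 2.1.** *Fix $\mu>0$ and $\rho>1$. There are constants $B$ and $C$ such that, with overwhelming probability, (2.2) holds, all atoms have norm at most $\rho$, and*

$$\|v\|\le C\big(\|\Phi v\|+\kappa^{-1/2}\|v\|_1\big)\qquad\text{for all }v\in\mathbb R^N. \tag{2.5}$$

*Proof.* By [19, Theorem 4.6.1], the singular values of $l$ given columns lie within $C'(\sqrt l+s)/\sqrt n$ of $1$ with probability at least $1-2e^{-s^2}$. A union bound using (2.4) gives the first two claims. It also gives $\frac12\|v\|\le\|\Phi v\|\le\frac32\|v\|$ for all $l$-sparse $v$, where $l=\lfloor c_0\kappa\rfloor$ and $c_0>0$ is small.

Split an arbitrary $v$ into blocks $v_0,v_1,\dots$ of $l$ coordinates, in order of decreasing magnitude. Then $\sum_{i\ge1}\|v_i\|\le\|v\|_1/\sqrt l$. Hence $\|v_0\|\le2\|\Phi v\|+3\|v\|_1/\sqrt l$, and (2.5) follows. $\square$

The next theorem supplies Definition 1 with the constants we need. For Gaussian dictionaries it may be viewed as a robust form of the estimate in [8].

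**Theorem 2.2.** *Fix $\mu>0$, $\rho>1$ and $a\in(0,1)$ with $h(a^2)>\mu$, and let $k=\lfloor\mu\kappa\rfloor$. There is $\gamma>0$ such that, with overwhelming probability,*

$$\frac a{\sqrt k}\|v_T\|_1+\gamma\|v_T\|\le\|\Phi v\|+\frac\rho{\sqrt\kappa}\|v_{T^c}\|_1 \tag{2.6}$$

*for all $v\in\mathbb R^N$ and all $T$ with $\#T\le k$.*

The proof needs two lemmas. Both use Hölder's inequality in the following form. If $Z\in\mathbb R^n$ has independent coordinates with density $p$, then for $r>1$

$$\mathbb P(Z\in E)\le\|p\|_r^n\,\operatorname{vol}(E)^{1-1/r}. \tag{2.7}$$

For the standard normal density, $\|p\|_r$ equals $c_r=(2\pi)^{-(1-1/r)/2}r^{-1/(2r)}$.

From now on $g$ is an $N(0,I/n)$ vector independent of $\Phi$. We have $\mathbb P(\|g\|\le1)\ge\frac12$. The first lemma follows Gluskin's method [12] for estimating volumes.

**Lemma 2.3.** *If $\|\phi_j\|\le\rho$ for $j\in S$, then the polar body of $W=W(S,\rho\kappa^{-1/2})$ satisfies*

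$$\operatorname{vol}(W^\circ)^{1/n}\le(1+o(1))\sqrt{2\pi e/n},$$

*uniformly in $S$ and in the atoms.*

*Proof.* The atoms are fixed in this proof. The vector $g$ violates one of the given slab conditions $|\langle g,\phi_j\rangle|\le\rho\kappa^{-1/2}$ with probability at most

$$\mathbb P\big(|N(0,1)|>\sqrt{2L}\big)\le\frac{n}{N\sqrt L}$$

for each $j$. Symmetric convex sets are positively correlated under a centered Gaussian measure [18]; the case of slabs used here is due to Khatri and Šidák. Therefore

$$\mathbb P(g\in W)\ge\tfrac12e^{-2n/\sqrt L}=e^{-o(n)}.$$

Applying (2.7) to $\sqrt n\,g$ gives, for each fixed $r>1$,

$$\operatorname{vol}(W)^{1/n}\ge(1-o(1))\sqrt{2\pi/n}\;r^{1/(2(r-1))}.$$

The last factor tends to $\sqrt e$ as $r\downarrow1$. By the Blaschke–Santaló inequality, $\operatorname{vol}(W)\operatorname{vol}(W^\circ)$ is at most the squared volume of the unit ball, which is at most $(2\pi e/n)^n$. $\square$

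**Lemma 2.4.** *For $a\in(0,1)$ and $\zeta>0$ there is $\delta>0$ with the following property. Let $\|x\|=1$ and $\|x\|_\infty\le\delta$. Let $\Omega$ be a fixed convex body containing the unit ball, with $\operatorname{vol}(\Omega)^{1/n}\le(1+\delta)\sqrt{2\pi e/n}$. Then for every $y\in\mathbb R^n$*

$$\mathbb P(\Phi x\in y+a\Omega)\le2\exp\Big[-\frac n2\big(h(a^2)-\zeta\big)\Big].$$

*Proof.* Let $\nu>0$, and let $p$ be the density of a coordinate of $\sqrt n(\Phi x+\nu g)$. If $\Phi x\in y+a\Omega$ and $\|g\|\le1$, then $\Phi x+\nu g\in y+(a+\nu)\Omega$. By (2.7), the probability in question is at most

$$2\Big[\|p\|_r\big((a+\nu)(1+\delta)\sqrt{2\pi e}\big)^{1-1/r}\Big]^n.$$

Along any sequence of unit vectors with $\|x\|_\infty\to0$, Lindeberg's theorem shows that $p$ converges pointwise to the $N(0,1+\nu^2)$ density. The convergence holds in $L_1$ by Scheffé's lemma, and then in $L_r$ because $p\le1/\nu$. The limit has $L_r$ norm at most $c_r$. For $r=a^{-2}$,

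$$c_r\big(a\sqrt{2\pi e}\big)^{1-1/r}=e^{-h(a^2)/2}.$$

It remains to choose first $\nu$ and then $\delta$ small. $\square$

*Proof of Theorem 2.2.* Enlarging $T$ strengthens (2.6), so we assume $\#T=k$. Define the norm

$$|y|_T=\max\{\langle u,y\rangle:\ u\in W(T^c,\rho\kappa^{-1/2})\}.$$

It satisfies $|y|_T\le\|y\|$ and depends only on the atoms outside $T$. By (2.3), it suffices to prove

$$|\Phi x|_T\ge ak^{-1/2}\|x\|_1+\gamma \tag{2.8}$$

for all unit vectors $x$ supported on $T$.

Choose $a'\in(a,1)$ and $\zeta>0$ with $h(a'^2)-\zeta>\mu$. Take $\delta$ from Lemma 2.4 for $a'$ and $\zeta$. With $B,C$ from Proposition 2.1, choose $\theta>0$ so small that $(1-\theta)/C-B\theta\ge3\theta$.

Write $x=x'+x''$, where $x''$ consists of the coordinates of magnitude at most $\delta\theta$. Then $\|x'\|_1\le1/(\delta\theta)$, so

$$k^{-1/2}\|x\|_1\le\|x''\|+o(1). \tag{2.9}$$

Suppose first that $\|x''\|\le\theta$. On the event of Proposition 2.1, apply (2.5) to $x'-z$, with $z$ supported outside $T$, and use (2.3). This gives $|\Phi x'|_T\ge(1-\theta)/C-o(1)$. Since $|\Phi x''|_T\le B\theta$, we get $|\Phi x|_T\ge2\theta$ for large $n$.

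Suppose next that $\|x''\|>\theta$. Condition on all atoms outside $\operatorname{supp}x''$, and assume that those outside $T$ have norm at most $\rho$. Lemmas 2.3 and 2.4 apply to $x''/\|x''\|$ and the unit ball of $|\cdot|_T$. They give $|\Phi x|_T\ge a'\|x''\|$, except with probability at most $2\exp[-\frac n2(h(a'^2)-\zeta)]$.

In both cases

$$|\Phi x|_T\ge a\|x''\|+(a'-a)\theta. \tag{2.10}$$

For each $T$ take a net of mesh $(a'-a)\theta/(4B+4)$ and size $e^{O(k)}$ in the unit sphere of $\mathbb R^T$. By (2.4) there are at most $\exp[\frac n2(\mu+o(1))]$ net points in total. So (2.10) holds at all of them with overwhelming probability. The two sides of (2.8) are Lipschitz in $x$ with constants $B$ and $1$. Together with (2.9), this proves (2.8) with $\gamma=(a'-a)\theta/2$. $\square$

## 3 Main results

We begin by specifying the class of algorithms.

**Definition 2.** A *greedy rule of width $w$* starts from $S_0=\emptyset$. At step $t$ it gives a real score to each set $J$ disjoint from $S_t$ with $0\le\#J\le w$. The score is a Borel function of

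$$t,\quad f,\quad S_1,\dots,S_t,\quad(\phi_j)_{j\in S_t},\quad J,\quad(\phi_j)_{j\in J}.$$

Then $S_{t+1}=S_t\cup J$, where $J$ has the highest score. Ties are broken by a fixed ordering of the index sets. We write $S^Q(f,\Phi)$ for the union of those $S_t$ that have at most $Q$ elements.

The rule may depend on $n$, $N$, $k$ and the law of $\eta$, but it is fixed before $\Phi$ is drawn. There is no restriction on the cost of computing a score. All our probability bounds are uniform over the rules considered.

**Theorem 3.1.** *Let $\Phi$ be a random dictionary with $N/n\to\infty$ and $\ln N=o(n)$. Fix $\mu>0$ and let $k=\lfloor\mu n/(2\ln(N/n))\rfloor$.*

*(i) If $\mu<1/e$, there are a constant $C$, depending only on $\mu$ and the law of $\eta$, and a greedy rule of width one such that, with overwhelming probability,*

$$\|f_t\|\le C\sigma_m(f)\qquad\text{for all }f\in\mathbb R^n,\quad1\le m\le k,\quad t\ge Cm.$$

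*(ii) If $\mu>1/e$, there are $q,\beta>0$, depending only on $\mu$, with the following property. Let $Q=\lfloor n(N/n)^\beta\rfloor$, fix an integer $A\ge1$, and take any greedy rule of width at most $qk$. With overwhelming probability there is $f\in\mathbb R^n$ such that*

$$\|f-\Phi z\|>A\sigma_k(f)$$

*for every $Ak$-sparse $z$ supported on $S^Q(f,\Phi)$. If $\eta$ is Gaussian, one can take $f\in\Sigma_k$.*

The rule in (i) is as follows. OMP tests the atoms against the projection of $f$ onto the subspace orthogonal to the selected atoms. We replace this subspace by a multiple of $W(S_t,\alpha)$.

Fix parameters $k$, $\alpha$ and $K$. For $z\in\mathbb R^N$, let $\operatorname{tail}_k(z)$ be the $\ell_1$ norm of $z$ after its $k$ largest coordinates in magnitude are removed. Put

$$F(z)=\|f-\Phi z\|+\alpha\|z\|_1,\qquad s(z)=\|f-\Phi z\|+\alpha\operatorname{tail}_k(z).$$

A step of *soft OMP* has three parts.

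- Let $z_t$ minimize $F$ among vectors supported on $S_t$, taking the minimizer of least Euclidean norm. If $s(z_t)=0$, stop, and keep $S_t$ and $z_t$ at all later times.
- Put $\tau_t=\frac1{3K}\min_{i\le t}s(z_i)$. Let $u_t$ be the point of $W(S_t,\alpha)$ nearest to $f/\tau_t$.
- Add to $S_t$ an index $j\notin S_t$ maximizing $|\langle u_t,\phi_j\rangle|$.

The functional $F$ is that of the square-root Lasso [3], and other greedy methods based on it appear in [15]. The use of $\tau_t$ is Nesterov's smoothing [16].

**Theorem 3.2.** *Let $\Phi$ be any dictionary with $\mathrm{NSP}(k,\alpha,\gamma,B)$, and run soft OMP with $K=B/\gamma$. For all $f$, $1\le m\le k$ and $t\ge4\cdot10^5K^5m$,*

$$\|f_t\|\le(1+3K)\sigma_m(f).$$

*If $f=\Phi x$ with $x$ $m$-sparse, then $z_t=x$ for these $t$.*

*Proof.* Take an $m$-sparse $x$ with $\|f-\Phi x\|=\sigma:=\sigma_m(f)$, and let $T=\operatorname{supp}x$. Applying (2.1) and (2.2) to a unit vector with $k$ equal nonzero coordinates gives $\alpha\sqrt k+\gamma\le B$. In particular $K\ge1$.

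We first show that every $z\in\mathbb R^N$ satisfies

$$\gamma\|(x-z)_T\|\le F(z)-F(x)+2\sigma, \tag{3.1}$$

$$s(z)\le K\big(F(z)-F(x)+2\sigma\big), \tag{3.2}$$

$$F(z)-F(x)\le2s(z). \tag{3.3}$$

Let $v=x-z$, so that $\|\Phi v\|\le\|f-\Phi z\|+\sigma$. The right side of (3.1) is at least $\|\Phi v\|+\alpha\|v_{T^c}\|_1-\alpha\|v_T\|_1$, so (3.1) follows from (2.1). Next,

$$s(z)\le F(z)-\alpha\|z_T\|_1\le F(z)-F(x)+\sigma+\alpha\sqrt k\,\|v_T\|.$$

With (3.1) and $1+\alpha\sqrt k/\gamma\le K$, this gives (3.2). Finally, apply (2.1) to $v$ on the set of the $k$ largest coordinates of $z$. It yields

$$\alpha\|x\|_1\ge\alpha\|z\|_1-2\alpha\operatorname{tail}_k(z)-\|\Phi v\|,$$

which implies (3.3).

It is enough to reach

$$F(z_t)\le F(x)+\sigma \tag{3.4}$$

within the stated number of steps. Since $F(z_t)$ is nonincreasing, (3.4) then persists. By (3.1) it gives $\|x_{S_t^c}\|\le3\sigma/\gamma$, and hence

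$$\|f_t\|\le\|f-\Phi x_{S_t}\|\le(1+3K)\sigma.$$

If $\sigma=0$, (3.1) gives $(z_t)_T=x$, and then (3.4) forces $z_t=x$. If the algorithm stops, (3.4) follows from (3.3). So we may assume that it does not stop during the steps considered.

As in the analysis of totally corrective boosting [21], we measure progress in the dual problem. Put

$$G_t(u)=\langle u,f\rangle+\frac{\tau_t}2(1-\|u\|^2),\qquad\Delta_t=G_t(u_t)-F(x).$$

The vector $u_t$ maximizes $G_t$ on $W(S_t,\alpha)$. By (2.3),

$$F(z_t)-F(x)\le\Delta_t\le F(z_t)-F(x)+\tau_t/2. \tag{3.5}$$

Let $d_t=\max_{j\notin S_t}|\langle u_t,\phi_j\rangle|$. We have $u_{t+1}\in W(S_t,\alpha)$, and $G_{t+1}\le G_t$ on the unit ball. The new atom has norm at most $B$, and its scalar product with $u_{t+1}$ is at most $\alpha$ in magnitude. Strong concavity of $G_t$ therefore gives

$$\Delta_t-\Delta_{t+1}\ge\frac{\tau_t}2\|u_t-u_{t+1}\|^2\ge\frac{\tau_t}{2B^2}(d_t-\alpha)_+^2. \tag{3.6}$$

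In particular $\Delta_t$ is nonincreasing. By (3.5), condition (3.4) holds once $\Delta_t\le\sigma$.

Consider a time $t$ with $\Delta_{t+1}>\sigma$. From (3.1), (3.2) and (3.5),

$$\|x_{S_t^c}\|\le3\Delta_t/\gamma,\qquad\tau_t\le\Delta_t. \tag{3.7}$$

For $i\le t$, (3.3) and (3.5) give $\Delta_t\le\Delta_i\le3s(z_i)$. Thus

$$\tau_t\ge\Delta_t/(9K). \tag{3.8}$$

Moreover $G_t(u_t)\le\langle u_t,\Phi x\rangle+\sigma+\Delta_t/2$. Since $|\langle u_t,\phi_j\rangle|\le\alpha$ on $S_t$, it follows that

$$\frac{\Delta_t}2\le\sum_{j\notin S_t}\big(x_j\langle u_t,\phi_j\rangle-\alpha|x_j|\big). \tag{3.9}$$

We now separate large and small coefficients, an idea also central to [22]. Let $a_1\le\dots\le a_{\#T}$ be the magnitudes of the nonzero coordinates of $x$. Let $E$ be the piecewise linear function with $E(i)=a_1^2+\dots+a_i^2$ and $E(0)=0$. Its inverse $\omega:[0,\|x\|^2]\to[0,\#T]$ is increasing and concave.

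Put $R_t=\Delta_t^2/(16B^2)$. By (3.9), $\Delta_t\le2B\|x\|$, so there is $i$ with $E(i-1)<R_t\le E(i)$. Write $x_{S_t^c}=x'+x''$, where $x''$ is the part carried by the $i-1$ smallest nonzero coordinates of $x$. Then

$$\|\Phi x''\|\le\frac{\Delta_t}4,\qquad\|x'\|_1\le\frac{\|x_{S_t^c}\|^2}{a_i}\le\frac{9\Delta_t^2}{\gamma^2a_i}.$$

By (3.9), $(d_t-\alpha)\|x'\|_1\ge\Delta_t/4$. Therefore

$$d_t-\alpha\ge\frac{\gamma^2a_i}{36\Delta_t}.$$

Inserting this and (3.8) in (3.6), we get

$$R_t-R_{t+1}\ge\frac{\Delta_t(\Delta_t-\Delta_{t+1})}{16B^2}\ge\frac{a_i^2}{373248\,K^5}.$$

The left derivative of $\omega$ at $R_t$ is $a_i^{-2}$. By concavity,

$$\omega(R_t)-\omega(R_{t+1})\ge\frac1{373248\,K^5}.$$

Since $0\le\omega\le m$, there are at most $373248\,K^5m$ times $t$ with $\Delta_{t+1}>\sigma$. This proves (3.4) within the stated number of steps. $\square$

Part (ii) of Theorem 3.1 follows from a stronger statement: above the threshold, a greedy rule misses almost the whole support of some signal.

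**Theorem 3.3.** *Let $\mu>1/e$ and $k=\lfloor\mu\kappa\rfloor$. Let $\lambda\in(0,1/e)$ solve $h(\lambda)=\mu$. Fix $0\le\beta<1-\lambda/\mu$ and put $Q=\lfloor n(N/n)^\beta\rfloor$. There is $q_0=q_0(\mu,\beta)\in(0,\frac14]$ such that for every $q\in(0,q_0]$ there is $\nu_0>0$ with the following property.*

*Fix $\nu\in(0,\nu_0]$ and take any greedy rule of width at most $qk$. With overwhelming probability there are a set $T$ with $\#T=k$ and a target $f$ such that*

$$\Big\|f-k^{-1/2}\sum_{j\in T}\phi_j\Big\|\le2\nu,\qquad\#\big(T\cap S^Q(f,\Phi)\big)<qk.$$

*If $\eta$ is Gaussian, $\nu=0$ is also allowed.*

We need two lemmas. The first produces short sums of atoms by the second moment method.

**Lemma 3.4.** *Let $\lambda<\lambda'<1$. With probability at least $e^{-o(n)}$ there is $T$ with $\#T=k$ and $\|\sum_{j\in T}\phi_j\|^2\le\lambda'k$.*

*Proof.* Let $Z$ be the number of such sets. For a fixed $T$ put $Y_i=k^{-1/2}\sum_{j\in T}\eta_{i,j}$. The condition on $T$ is $\sum_iY_i^2\le\lambda'n$.

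Take $0<\lambda''<\lambda'$ and $\vartheta=1/\lambda''-1$. Tilt the law of each $Y_i$ by the weight $e^{-\vartheta Y_i^2/2}$. By the central limit theorem, the normalizing constant tends to $\sqrt{\lambda''}$. Under the tilted law, $Y_i^2$ has mean tending to $\lambda''$ and bounded variance. By Chebyshev's inequality, $n^{-1}\sum Y_i^2$ lies in $[2\lambda''-\lambda',\lambda']$ with tilted probability at least $\frac12$. Undoing the tilt gives

$$\mathbb P\Big(\sum Y_i^2\le\lambda'n\Big)\ge\exp\Big[-\frac n2\big(h(\lambda'')+\vartheta(\lambda'-\lambda'')+o(1)\big)\Big].$$

Letting $\lambda''\uparrow\lambda'$ and using (2.4), we obtain

$$\mathbb EZ\ge\exp\Big[\frac n2\big(\mu-h(\lambda')-o(1)\big)\Big]. \tag{3.10}$$

Now let $T,T'$ have $\omega k$ common elements, $0\le\omega\le1$, and let $Y_i,Y_i'$ be the corresponding sums. Put

$$\theta'=\frac1{\lambda'}-1,\qquad u=\frac{1-\omega}{1+\omega},\qquad\psi(u)=\ln(1+\theta'u)-(1-\lambda')u.$$

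Note that $\psi(1)=h(\lambda')$. The central limit theorem, applied along subsequences on which $\omega$ converges, gives uniformly in $\omega$

$$\mathbb E\exp\Big[-\frac{\theta'(Y_i^2+Y_i'^2)}{2(1+\omega)}\Big]=\big((1+\theta')(1+\theta'u)\big)^{-1/2}+o(1).$$

By Markov's inequality, both sets are counted by $Z$ with probability at most

$$\exp\Big[-\frac n2\big(\psi(1)+\psi(u)-o(1)\big)\Big].$$

The function

$$\frac{\psi'(u)}{1-u}=\frac{\theta'^2}{(1+\theta')(1+\theta'u)}$$

is positive and decreasing. Hence

$$\frac{\psi(u)}{\psi(1)}\ge\frac{\int_0^u(1-s)\,ds}{\int_0^1(1-s)\,ds}=2u-u^2\ge\frac{2u}{1+u}=1-\omega.$$

By (2.4), there are at most $\exp[\frac n2((2-\omega)\mu+o(1))]$ pairs with this overlap. They contribute at most $\exp[\frac n2((2-\omega)(\mu-h(\lambda'))+o(1))]$ to $\mathbb EZ^2$. Since $\mu>h(\lambda')$, summing over $\omega$ and using (3.10) gives $\mathbb EZ^2\le e^{o(n)}(\mathbb EZ)^2$. Finally, $\mathbb P(Z>0)\ge(\mathbb EZ)^2/\mathbb EZ^2$. $\square$

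The second lemma controls the dependence between a sum and a small part of it. Fix $r\in(1,2)$ and put $\theta=1/\lambda-1$. Let $\eta_1,\dots,\eta_k$ be independent copies of $\eta$, and let $\xi$ be an independent standard normal variable. For $0\le l\le k/2$ set

$$X=k^{-1/2}\sum_{j\le l}\eta_j,\qquad V=k^{-1/2}\sum_{j>l}\eta_j+\nu\xi.$$

Let $p_V$ be the density of $V$. For $M>0$ define

$$I_l=\int_{\mathbb R}e^{-\theta\min(y^2,M)/2}\,\big(\mathbb E\,p_V(y-X)^r\big)^{1/r}\,dy.$$

**Lemma 3.5.** *There is $C_1=C_1(\lambda,r)>0$ such that for every $\zeta>0$ one can choose $M$ and $\nu_1>0$ as follows. For fixed $\nu\in(0,\nu_1]$, all large $n$ and all $l\le k/2$,*

$$2\ln I_l\le\ln\lambda+(r-1)\lambda\frac lk+C_1\Big(\frac lk\Big)^2+\zeta.$$

*If $\eta$ is Gaussian, this also holds for $\nu=0$.*

*Proof.* First take $X\sim N(0,s)$, $V\sim N(0,1-s)$ and $M=\infty$, where $0\le s\le\frac12$. Write $d=1+(r-1)s$. Gaussian integration gives

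$$\big(\mathbb E\,p_V(y-X)^r\big)^{1/r}=\frac1{\sqrt{2\pi(1-s)}}\Big(\frac{1-s}d\Big)^{1/(2r)}e^{-y^2/(2d)}.$$

The corresponding integral $I(s)$ satisfies

$$I(s)^2=\frac1{1-s}\Big(\frac{1-s}d\Big)^{1/r}\frac1{\theta+1/d}.$$

Expanding at $s=0$ gives $2\ln I(s)\le\ln\lambda+(r-1)\lambda s+C_1s^2$ on $[0,\frac12]$.

Now let $V\sim N(0,1-s+\nu^2)$ and let $M$ be finite. By dominated convergence and compactness, the integral tends to $I(s)$ uniformly in $s$ as $\nu\to0$ and $M\to\infty$. Choose $M$ and $\nu_1$ so that twice its logarithm changes by at most $\zeta/2$ for $0\le\nu\le\nu_1$. This settles the Gaussian case.

For general $\eta$, fix $\nu>0$ and consider any subsequence on which $l/k\to s$. The densities $p_V$ are uniformly bounded and uniformly Lipschitz. By the central limit theorem they converge locally uniformly to the $N(0,1-s+\nu^2)$ density, and $X$ converges in law to $N(0,s)$. So the integrands converge pointwise and are uniformly bounded.

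They are also at most $C_\nu\,p_{X+V}(y)^{1/r}$. By Hölder's inequality,

$$\int_{|y|>R}p_{X+V}^{1/r}\,dy\le(1+\nu^2)^{1/r}\Big(\int_{|y|>R}|y|^{-2/(r-1)}\,dy\Big)^{1-1/r},$$

which tends to zero as $R\to\infty$, uniformly in $n$ and $l$. Hence $I_l$ converges to the Gaussian integral along the subsequence. This proves the uniform bound. $\square$

*Proof of Theorem 3.3.* Choose $r\in(1,2)$ with $r\lambda<(1-\beta)\mu$, and put

$$b=\Big(1-\frac1r\Big)\big((1-\beta)\mu-r\lambda\big)>0,\qquad q_0=\min\Big\{\frac14,\frac b{4C_1}\Big\}.$$

Given $q\le q_0$, choose $\zeta\in(0,1-\lambda)$ with $(1+\theta)\zeta\le bq/4$. Take $M$ and $\nu_1$ from Lemma 3.5. Choose $\nu_0\in(0,\nu_1]$ with

$$\big(\sqrt{\lambda+\zeta/4}+\nu_0\big)^2\le\lambda+\zeta/2.$$

For $\#T=k$ and $y\in\mathbb R^n$ define

$$f^T=k^{-1/2}\sum_{j\in T}\phi_j+\nu g,\qquad H(y)=\frac1n\sum_{i=1}^n\min(y_i^2,M).$$

Call $T$ *short* if $H(\sqrt nf^T)\le\lambda+\zeta$. Call it *found* if $\#(T\cap S^Q(f^T,\Phi))\ge qk$. We show that, with overwhelming probability, a short set exists and no short set is found.

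*A short set exists.* Let $H_*=\min_TH(\sqrt nf^T)$. Lemma 3.4 with $\lambda'=\lambda+\zeta/4$, together with $\mathbb P(\|g\|\le1)\ge\frac12$, gives

$$\mathbb P(H_*\le\lambda+\zeta/2)\ge e^{-o(n)}.$$

The $n$ rows of the matrix $(\Phi,g)$ are independent, and changing one row changes $H_*$ by at most $M/n$. The bounded differences inequality [14] gives

$$\mathbb P\big(|H_*-\mathbb EH_*|\ge\zeta/4\big)\le2e^{-n\zeta^2/(8M^2)}.$$

These two estimates force $\mathbb EH_*\le\lambda+3\zeta/4$ for large $n$. Thus $H_*\le\lambda+\zeta$ with overwhelming probability.

*No short set is found.* Suppose $T$ is found, and let $t$ be the first time with $\#(T\cap S_t)\ge qk$. Put

$$J=T\cap S_t,\qquad D=T\setminus S_t,\qquad l=\#J.$$

Then $\#S_t\le Q$, and the bound on the width gives $qk\le l\le2qk$.

Run the rule on the same target with the atoms in $D$ removed, and denote this subdictionary by $\Phi_{D^c}$. In each of the first $t$ steps the former winner is still a candidate, and the remaining candidates keep their scores. So these steps do not change, and

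$$J\subset S^Q(f^{D\cup J},\Phi_{D^c}). \tag{3.11}$$

Fix $l$ and a set $D$ with $\#D=k-l$. Let $Z_D$ count the sets $J\subset D^c$ of size $l$ such that (3.11) holds and $D\cup J$ is short. Write

$$\sqrt nf^{D\cup J}=X^J+V^D,\qquad X^J_i=k^{-1/2}\sum_{j\in J}\eta_{i,j}.$$

The vector $V^D$ is independent of $\Phi_{D^c}$, and its coordinates are independent with density $p_V$. Let $\chi_J(y)$ be the indicator of the event $J\subset S^Q(y/\sqrt n,\Phi_{D^c})$. Bounding the indicator of shortness by an exponential gives

$$\mathbb EZ_D\le e^{\theta(\lambda+\zeta)n/2}\int_{\mathbb R^n}e^{-\theta nH(y)/2}\sum_J\mathbb E\Big[\chi_J(y)\prod_{i=1}^np_V(y_i-X_i^J)\Big]dy.$$

For each fixed $y$ and $\Phi_{D^c}$ we have $\sum_J\chi_J(y)\le\binom Ql$. Apply Hölder's inequality to the sum and the expectation together. Since the rows are independent, the sum over $J$ is at most

$$\binom Ql^{1-1/r}\binom Nl^{1/r}\prod_{i=1}^n\big(\mathbb E\,p_V(y_i-X)^r\big)^{1/r}.$$

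Integrating in $y$ and summing over $D$, we get

$$\sum_{\#D=k-l}\mathbb EZ_D\le\binom N{k-l}\binom Nl^{1/r}\binom Ql^{1-1/r}e^{\theta(\lambda+\zeta)n/2}I_l^n.$$

Put $s=l/k\in[q,2q]$. By (2.4) and Lemma 3.5, the logarithm of the right side, multiplied by $2/n$, is at most

$$\mu-\Big(1-\frac1r\Big)(1-\beta)\mu s+\theta(\lambda+\zeta)+\ln\lambda+(r-1)\lambda s+C_1s^2+\zeta+o(1).$$

Here $\mu+\theta\lambda+\ln\lambda=\mu-h(\lambda)=0$. What remains is

$$-bs+C_1s^2+(1+\theta)\zeta+o(1)\le-\frac{bq}4+o(1).$$

Summing over $l$ shows that, with overwhelming probability, no short set is found.

Finally, $\|g\|\le2$ with overwhelming probability. By Fubini's theorem we may fix a value of $g$ for which all three events hold with overwhelming probability in $\Phi$. Any short $T$, with $f=f^T$, has the required properties. $\square$

*Proof of Theorem 3.1.* (i) Apply Theorem 2.2 with $a=e^{-1/2}$ and $\rho=(e\mu)^{-1/2}>1$. This is allowed because $h(1/e)=1/e>\mu$. Put $\alpha=(ek)^{-1/2}$, so that $\alpha\ge\rho\kappa^{-1/2}$. By (2.6) and Proposition 2.1, the dictionary has $\mathrm{NSP}(k,\alpha,\gamma,B)$ with overwhelming probability, with $\gamma$ and $B$ independent of $n$. Soft OMP is a greedy rule of width one, and Theorem 3.2 gives the claim.

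(ii) Take $\beta=\frac12(1-\lambda/\mu)$ and $q=q_0$ in Theorem 3.3. Apply Theorem 2.2 with $(A+1)\mu$ in place of $\mu$ and with $a$ small. It gives $\gamma>0$ such that, with overwhelming probability, $\|\Phi v\|\ge\gamma\|v\|$ for all $(A+1)k$-sparse $v$.

Choose $\nu\in(0,\nu_0]$ with $2(A+1)\nu<\gamma/2$; in the Gaussian case take $\nu=0$. Let $T$ and $f$ be given by Theorem 3.3, and put $x=k^{-1/2}\mathbf 1_T$. If $z$ is $Ak$-sparse and supported on $S^Q(f,\Phi)$, then $\|x-z\|\ge\sqrt{1-q}\ge\frac12$. Therefore

$$\|f-\Phi z\|\ge\frac\gamma2-2\nu>2A\nu\ge A\sigma_k(f).\qquad\square$$

## 4 Comments and Remarks

Definition 2 covers OMP, with score $|\langle f_t,\phi_j\rangle|$, and orthogonal least squares, whose score is the decrease of the error. It also covers methods that discard atoms, if $S_t$ denotes the set of all atoms admitted so far.

For example, the Pure Greedy Algorithm, CoSaMP, subspace pursuit and iterative hard thresholding with a fixed step size all rank unused atoms by their scalar products with one vector. That vector is computed from $f$ and the atoms already admitted. A rule of width one simulates such an iteration by admitting atoms in decreasing order and choosing $J=\emptyset$ when the iteration is complete. Theorem 3.3 therefore applies to these methods for any number of iterations, as long as at most $Q$ distinct atoms have been admitted. Randomized rules are covered by conditioning on a seed that is independent of $\Phi$.

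Some restriction on the width and on $Q$ is necessary. A rule of width $k$ can find the best $k$-term approximation in one step, and a rule with $Q=N$ can select the whole dictionary. We do not claim that the exponent $1-\lambda/\mu$ in Theorem 3.3 is optimal.

Part (i) of Theorem 3.1 concerns soft OMP and makes no assertion about unmodified OMP. We have not optimized its constant $C$, and our bound for it grows without limit as $\mu\uparrow1/e$. For non-Gaussian $\eta$, the target in part (ii) includes an arbitrarily small fixed perturbation, which provides the density used in Lemma 3.5. So we rule out Lebesgue-type inequalities for every subgaussian law, and exact recovery only in the Gaussian case.

Theorem 3.3 allows an exponentially large search at each step, but it says nothing about algorithms outside Definition 2. We expect the obstruction to be more general.

**Conjecture.** Let $\Phi$ be Gaussian, $N=\lfloor n^d\rfloor$ with $d>1$ fixed, and $\mu>1/e$. There are no constant $A$ and polynomial-time algorithm which, with probability tending to one, returns for every $f$ an $Ak$-sparse $z$ with $\|f-\Phi z\|\le A\sigma_k(f)$.
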